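\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}_2^d}
\newcommand{\va}{\bm{a}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
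\newcommand{\Rbar}{\overline{R}_{m,n}}

\title{A short proof of the optimal regret of\\ collaborative personalized linear bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a collaborative personalized linear bandit, $m$ agents play $n$ rounds on the unit ball of $\R^d$, and their parameters come from a Gaussian population with unknown mean and covariance $\sigma^2\mI$. Huang, Zhou, Yang and Diggavi identified three regimes, with optimal regret $d\sqrt{mn}$, $dm^{1-\gamma}\sqrt n$ and $dm\sqrt n$ up to logarithms. We give a short, self-contained proof that treats the three together, through the single rate $d\sqrt{mn}+m\min\{\sigma n\sqrt d,\,d\sqrt n\}$. The lower bound comes from one integration by parts on the sphere, followed by Cauchy--Schwarz. It needs no hypercube, coupling, stopping time or posterior calculation. The upper bound for their two-stage elimination algorithm comes from one Gaussian tail estimate and a geometric series. We also show that the algorithm must be retuned when the parameters are long and the horizon is short, and the same proof covers the retuned version.
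\end{abstract}

\section{Introduction}

A learner in a stochastic linear bandit repeatedly picks a vector and observes a noisy inner product with a hidden parameter~\cite{LS}. When several learners have similar parameters, each can profit from what the others observe. Huang, Zhou, Yang and Diggavi~\cite{HZYD} quantified this gain for parameters drawn from a Gaussian population. They gave a minimax lower bound and a matching algorithm, Collaborative Personalized Phased Elimination (CP-PE).

The hard part of their argument is the lower bound. The adversary chooses only the population mean, so it cannot place an agent's parameter on the usual small hypercube. They therefore embed a randomly rotated hypercube in the Gaussian law, tune its angle to the regime, and compare neighboring vertices using stopping times and Pinsker's inequality. This suggests a question: \textbf{can the lower bound be read directly from the symmetry of the population?}

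It can. Let the parameter have length $r$ and a uniformly random direction, and let $\rho$ be the fraction of the optimal reward that a learner loses over $N$ rounds. Integration by parts on the sphere gives
\begin{equation}\label{eq:key}
(d-1)(1-\rho)\le 2r\sqrt N\,\rho .
\end{equation}
We use this inequality twice: for one agent learning its own parameter, and for the whole team learning the population mean.

\subsection*{Our Contributions}
\begin{itemize}
\item \textbf{Regret Characterization.} We prove the main theorem of~\cite{HZYD} as one non-asymptotic rate. The three regimes appear only when that rate is evaluated. Two edge cases of the original statement are false; we exhibit them and give the correct statements (Remark~\ref{rmk:assump}).
\item \textbf{Information-Theoretic Lower Bound.} We prove~\eqref{eq:key} from first principles in half a page. It holds for all $r$ and $N$, and neither application of it has a parameter to tune.
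\item \textbf{Analysis of the Algorithm.} We analyze both stages of CP-PE in one calculation. There is no union bound over actions and no gap threshold to optimize.
\end{itemize}

\subsection{Related Work}

Other models of heterogeneous agents appear in~\cite{Do,Hong}, and~\cite{HZYD} surveys the area. For a single agent on the ball, the textbook lower bound is a hypercube argument~\cite[Section~24.2]{LS}. Rusmevichientong and Tsitsiklis~\cite{RT} instead use a Gaussian prior. They bound the posterior variance in each direction orthogonal to the posterior mean, and then truncate the norm of the parameter. The principle that tangential exploration is both necessary and costly comes from their proof. Zhu, Duchi and Van Roy~\cite[Theorem~6]{ZDV} adapt that proof to general covariances. Their long-horizon bound yields the data-rich regime, but is vacuous for $n\le d/\sigma^2$. Two further lines of work are closest to ours.

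Zhang, Hadiji and Combes~\cite[Theorem~2.1]{ZHC} prove a worst-case bound of order $\min\{rN,d\sqrt N\}$ over parameters of a given length $r$. For $d\ge3$, a random rotation turns it into our Lemma~\ref{lem:sphere} up to constants, so the rate in that lemma is not new. Their proof, like that of~\cite{HZYD}, uses a hypercube inscribed in the sphere, a stopping time for each coordinate, and Pinsker's inequality. Our contribution is a proof without these devices.

Integrating by parts against a prior and applying Cauchy--Schwarz is the mechanism of the van Trees inequality~\cite{GL}, which has versions on manifolds~\cite{Jupp} and groups~\cite{Wahl}. G\"u\c{c}l\"u and Bose~\cite{GB} apply the Euclidean version to linear bandits on curved action sets. They combine it with the fact that regret controls the least eigenvalue of the expected design matrix. Our argument belongs to this family. With the uniform prior on the sphere, however, there is no prior information term and no matrix to analyze, and both Cauchy--Schwarz factors are bounded by the regret itself. For the upper bound, the algorithm is that of~\cite{HZYD} and the elimination argument is the standard one~\cite[Chapter~22]{LS}.

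\section{Problem Formulation}

Agents $i\in[m]$ have independent parameters $\vth_i\sim\mathcal N(\vmu,\sigma^2\mI)$. The level $\sigma\ge0$ is known, and the mean $\vmu$ is an unknown point of the unit ball $\B$. In round $t\in[n]$, agent $i$ plays $\vx_{i,t}\in\B$ and observes
\[
y_{i,t}=\ip{\vx_{i,t}}{\vth_i}+\epsilon_{i,t},
\]
where the noise variables are independent $\mathcal N(0,1)$. A policy may use the earlier observations of all agents and an independent random seed. The best action for agent $i$ has mean reward $\norm{\vth_i}$.

\begin{definition}[Regret]
The joint pseudo-regret, joint Bayesian regret and minimax regret are
\[
\hat R_{m,n}(\vmu)=\sum_{i=1}^m\sum_{t=1}^n\bigl(\norm{\vth_i}-\ip{\vx_{i,t}}{\vth_i}\bigr),\qquad
R_{m,n}(\vmu)=\E\hat R_{m,n}(\vmu),\qquad
\Rbar=\inf_{\text{policies}}\ \sup_{\vmu\in\B}R_{m,n}(\vmu).
\]
\end{definition}

\paragraph{Notations.} Norms are Euclidean, $\ve_1,\dots,\ve_d$ is the standard basis, and $\mV^\dagger$ is the pseudo-inverse of $\mV$. The symbol $\tilde O$ hides absolute constants and powers of $\log(3mn/\delta)$, where $\delta\in(0,1)$ is the failure probability.

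\section{Main Results \& Technical Overview}

\subsection{Algorithm Overview}

CP-PE halves a target error from phase to phase and discards the actions that are suboptimal at that accuracy. The agents pool their rewards while the target error exceeds the spread of the population, and they work alone afterwards. We consider two tunings, specified in Section~\ref{sec:alg}. The \emph{original} tuning of~\cite{HZYD} starts at error $1/2$ and explores with rounded $G$-optimal designs. The \emph{rescaled} tuning starts at the scale of $\norm{\vth_i}$ and uses designs that need no rounding.

\subsection{Main Results: Minimax-optimal Regret Bounds}

All bounds are expressed through
\begin{equation}\label{eq:phi}
\Phi=d\sqrt{mn}+m\min\{\sigma n\sqrt d,\ d\sqrt n\}
=dm\sqrt n\,\Bigl(m^{-1/2}+\min\{\sigma\sqrt{n/d},\,1\}\Bigr).
\end{equation}

\begin{theorem}[The benefit of collaboration]\label{thm:main}
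Let $d\ge2$, $\sigma\le1$, $n\ge d$ and $mn\ge d^2$. Then $\Rbar\ge\Phi/65$. For every $\vmu\in\B$, with probability at least $1-\delta$, CP-PE satisfies
\[
\hat R_{m,n}(\vmu)=
\begin{cases}
\tilde O\bigl(\Phi+md^2(1+\sigma\sqrt d)\bigr)&\text{with the original tuning,}\\
\tilde O(\Phi+md)&\text{with the rescaled tuning.}
\end{cases}
\]
In particular, for $n\ge md^2$ and constants $c>0$ and $\gamma\in[0,1/2]$, the following bounds hold.
\begin{center}
\begin{tabular}{llll}
\toprule
& $n=o\bigl(\frac{d}{m\sigma^2}\bigr)$ & $n=\frac{cd}{m^{2\gamma}\sigma^2}$ & $n=\omega\bigl(\frac d{\sigma^2}\bigr)$\\
\midrule
$\Rbar$ & $\Omega(d\sqrt{mn})$ & $\Omega(dm^{1-\gamma}\sqrt n)$ & $\Omega(dm\sqrt n)$\\
CP-PE & $\tilde O(d\sqrt{mn})$ & $\tilde O(dm^{1-\gamma}\sqrt n)$ & $\tilde O(dm\sqrt n)$\\
\bottomrule
\end{tabular}
\end{center}
The second row holds for both tunings, except that the rescaled tuning is used in the last column when $n<\sigma^2d^3$.
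\end{theorem}

\paragraph{Regret Characterization.} The table follows from the general bounds by inspection. In its three columns, $\sigma\sqrt{n/d}$ is $o(m^{-1/2})$, $\sqrt c\,m^{-\gamma}$ and $\omega(1)$. The last factor in~\eqref{eq:phi} is then of order $m^{-1/2}$, $m^{-\gamma}$ and $1$. For the additive terms, $n\ge md^2$ gives $md^2\le\Phi$. In the first two columns $\sigma\sqrt d=O(d/\sqrt n)=O(1)$. In the third, $m\sigma d^{5/2}\le dm\sqrt n$ whenever $n\ge\sigma^2d^3$.

\begin{remark}[Assumptions in Theorem~\ref{thm:main}]\label{rmk:assump}
The main theorem of~\cite{HZYD} is the table above. It does not mention $d\ge2$ or a change of tuning, but both are needed. For $d=1$, the first two lower bounds hold and the third is false (Remark~\ref{rmk:lower}). For the original tuning, the term $m\sigma d^{5/2}$ is really incurred (Section~\ref{sec:extra}). With the rescaled tuning, the condition $n\ge md^2$ relaxes to $n\ge\max\{m,d^2/m\}$.
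\end{remark}

\section{Information-Theoretic Lower Bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For $d\ge2$, $m,n\ge1$ and $\sigma\ge0$, put
\[
S=\min\{mn,\ d\sqrt{mn}\},\qquad T=m\min\{\sigma n\sqrt d,\ d\sqrt n\}.
\]
Then $\Rbar\ge(S+T)/65$.
\end{theorem}

If $mn\ge d^2$, then $S+T=\Phi$, which gives the lower bound in Theorem~\ref{thm:main}. The term $S$ is the cost of learning $\vmu$, and $T$ is the cost of learning the individual parameters.

Both costs have the same source. Rotating the parameter slightly changes the mean reward only through the component of the action orthogonal to the parameter. All information about the direction therefore comes from that component, and its squared length is paid for in regret.

\section{Proof of Theorem~\ref{thm:lower}}

Throughout this section, $\vu$ is uniform on the unit sphere of $\R^d$ and $\mP=\mI-\vu\vu^\top$.

\subsection{One learner and a uniformly random direction}

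We use the classical integration by parts formula on the sphere: for $\va\in\R^d$ and smooth $f:\R^d\to\R$,
\begin{equation}\label{eq:ibp}
(d-1)\,\E\bigl[\ip{\va}{\vu}f(\vu)\bigr]=\E\ip{\mP\va}{\nabla f(\vu)} .
\end{equation}
To verify it, let $\mM$ be skew-symmetric and $F$ smooth. Then $\E F(e^{\tau\mM}\vu)$ does not depend on $\tau$, so $\E\ip{\mM\vu}{\nabla F(\vu)}=0$. Take $\mM=\va\ve_j^\top-\ve_j\va^\top$ and $F(\vu)=u_jf(\vu)$, and sum over $j$.

\begin{lemma}\label{lem:sphere}
Let $d\ge2$ and $r\ge0$. A learner adaptively chooses $\vx_1,\dots,\vx_N\in\B$ and observes $y_t=r\ip{\vx_t}{\vu}+\epsilon_t$, with independent $\mathcal N(0,1)$ noise. Then
\[
\E\sum_{t=1}^N r\bigl(1-\ip{\vx_t}{\vu}\bigr)\ \ge\ \frac{(d-1)\,rN}{d-1+2r\sqrt N}\ \ge\ \frac15\min\{rN,\ d\sqrt N\}.
\]
\end{lemma}

\begin{proof}
Condition on the seed, so that $\vx_t$ is a function of $y_1,\dots,y_{t-1}$. Put $\bar\vx=\frac1N\sum_t\vx_t$ and $\rho=1-\E\ip{\bar\vx}{\vu}$. The regret is $rN\rho$. Given $\vu$, the reward vector $\vy$ has density
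\[
p(\vy\mid\vu)=(2\pi)^{-N/2}\exp\Bigl(-\frac12\sum_t\bigl(y_t-r\ip{\vx_t}{\vu}\bigr)^2\Bigr).
\]
Fixing $\vy$ fixes all the actions, so $\nabla_{\vu}\,p=rp\sum_t\epsilon_t\vx_t$, where $\epsilon_t=y_t-r\ip{\vx_t}{\vu}$. Apply~\eqref{eq:ibp} with $\va=\bar\vx$ and $f=p(\vy\mid\cdot)$, and integrate over $\vy$. Fubini's theorem applies because $\E\sum_t|\epsilon_t|<\infty$, and we get
\begin{equation}\label{eq:identity}
(d-1)(1-\rho)=r\,\E\Bigl\langle\mP\bar\vx,\ \sum_t\epsilon_t\mP\vx_t\Bigr\rangle .
\end{equation}
Every $\vx\in\B$ satisfies $\norm{\mP\vx}^2\le1-\ip{\vx}{\vu}^2\le2(1-\ip{\vx}{\vu})$. Also, $\epsilon_t$ is independent of $(\vu,\epsilon_1,\dots,\epsilon_{t-1})$, which determines $\mP\vx_1,\dots,\mP\vx_t$. Hence
\[
\E\norm{\mP\bar\vx}^2\le2\rho,\qquad
\E\Bigl\lVert\sum_t\epsilon_t\mP\vx_t\Bigr\rVert^2=\sum_t\E\norm{\mP\vx_t}^2\le2N\rho .
\]
Cauchy--Schwarz in~\eqref{eq:identity} gives $(d-1)(1-\rho)\le2r\sqrt N\rho$. Solving for $\rho$ proves the first inequality. The second follows from $d-1\ge d/2$.
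\end{proof}

\subsection{Learning the individual parameters}\label{sec:individual}

Fix a policy and an agent $i$, and take $\vmu=\bm0$. Write $\vth_i=\sigma\vg=r\vu$, where $\vg$ is standard Gaussian and $r=\sigma\norm{\vg}$ is independent of $\vu$. Condition on $r$, on the seed, and on the parameters and noise variables of all other agents. From these data and the rewards of agent $i$, the whole system can be replayed round by round. Thus agent $i$ is a learner as in Lemma~\ref{lem:sphere}, with $N=n$, and its expected regret is at least
\[
\frac15\,\E\min\{\sigma n\norm{\vg},\ d\sqrt n\}\ \ge\ \frac{T}{5m}\,\E\min\{1,\norm{\vg}/\sqrt d\}.
\]
Now $\min\{1,\norm{\vg}/\sqrt d\}\ge\frac1d\sum_j\min\{1,|g_j|\}$. Each summand has mean at least $1/2$, because the density of $|g_j|$ is at most $1$. Summing over the agents gives
\begin{equation}\label{eq:T}
\Rbar\ge T/10 .
\end{equation}

\subsection{Learning the population mean}\label{sec:mean}

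Now draw $\vmu=\vu$, and write $\vth_i=\vu+\vv_i$ with $\vv_i\sim\mathcal N(\bm0,\sigma^2\mI)$ independent of $\vu$. Since $\E\norm{\vth_i}\ge\E\ip{\vu}{\vth_i}=1$ and $\E\ip{\vx_{i,t}}{\vv_i}\le\E\norm{\vv_i}\le\sigma\sqrt d$, we have
\[
\E R_{m,n}(\vu)\ge\E\sum_{i,t}\bigl(1-\ip{\vx_{i,t}}{\vu}\bigr)-m\sigma n\sqrt d .
\]
Condition on $\vv_1,\dots,\vv_m$, and list the $mn$ pulls round by round. The shifted rewards $y_{i,t}-\ip{\vx_{i,t}}{\vv_i}=\ip{\vx_{i,t}}{\vu}+\epsilon_{i,t}$ determine the original ones. So the team is a single learner as in Lemma~\ref{lem:sphere}, with $r=1$ and $N=mn$. Therefore
\begin{equation}\label{eq:S}
\Rbar\ge S/5-m\sigma n\sqrt d .
\end{equation}

If $T=md\sqrt n$, then $S\le T$, and~\eqref{eq:T} gives $S+T\le20\Rbar$. Otherwise $T=m\sigma n\sqrt d$, and~\eqref{eq:S} and~\eqref{eq:T} give $S+T\le5\Rbar+6T\le65\Rbar$. This proves Theorem~\ref{thm:lower}.\qed

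\begin{remark}[Assumptions in Theorem~\ref{thm:lower}]\label{rmk:lower}
The second and third lower bounds in the table come from $T$ alone, so they need no further relation between $n$ and $d$. Section~4 of~\cite{HZYD} states the first under $mn\ge d$, but $mn=\Omega(d^2)$ is necessary: for $\sigma=0$, always playing $\bm0$ costs at most $mn$.

For $d=1$, the reward laws under $u=\pm1$ have relative entropy at most $2r^2N$. Pinsker's inequality then bounds the regret in Lemma~\ref{lem:sphere} below by $rN(1-r\sqrt N)_+$. With this bound, Section~\ref{sec:individual} gives $\Omega(m\sigma n)$ when $\sigma\sqrt n=O(1)$, and Section~\ref{sec:mean} with $\mu=u/(2\sqrt{mn})$ gives $\sqrt{mn}/4-m\sigma n$. So the first two lower bounds in the table remain true. The third fails, as is known for scalar bandits (see~\cite[Table~1]{RT}). Indeed, let $\sigma=1$ and let an agent play $x_1=1$ and then $x_{t+1}=\operatorname{sign}\sum_{j\le t}x_jy_j$. In round $t+1$ it loses at most $\E[2|\theta|e^{-t\theta^2/2}]\le2/t$, so its regret is $O(\log n)$.
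\end{remark}

\section{Algorithm: Collaborative Personalized Phased Elimination}\label{sec:alg}

The analysis uses only the following property of the exploration step.

\begin{definition}[Design rule]
A \emph{design rule with overhead $s$} takes a nonempty compact set $K\subset\R^d$ and a number $q>0$. It returns a list $\vx_1,\dots,\vx_N\in K$, with repetitions allowed and with the same span as $K$, such that
\[
1\le N\le dq+s\qquad\text{and}\qquad \vx^\top\mV^\dagger\vx\le1/q\ \text{ for all }\vx\in K,\qquad\text{where }\mV=\sum_j\vx_j\vx_j^\top .
\]
\end{definition}

The rule in~\cite{HZYD} comes from the Kiefer--Wolfowitz theorem~\cite[Theorem~21.1]{LS}. If $K$ spans a space of dimension $d'\ge1$, that theorem gives a distribution $\pi$ on at most $d'(d'+1)/2$ points of $K$ such that $\max_{\vx\in K}\vx^\top(\sum_{\vz}\pi(\vz)\vz\vz^\top)^\dagger\vx=d'$. Listing each $\vz$ exactly $\lceil d'q\,\pi(\vz)\rceil$ times gives overhead $d(d+1)/2$. A list of maximum determinant has overhead only $d$ (Lemma~\ref{lem:design}).

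\begin{algorithm}[ht]
\caption{CP-PE~\cite{HZYD}, with both stages written as one loop}\label{alg:cppe}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a compact set $\mathcal A\subseteq\B$, a design rule, a first target error $\varepsilon_1$, radii $\beta_0,\beta_1,\dots$
\STATE Give every agent the active set $\mathcal A$.
\FOR{$\ell=1,2,\dots$, with $\varepsilon_\ell=2^{1-\ell}\varepsilon_1$,}
\STATE If $\varepsilon_\ell\ge2\sigma\beta_0$, all agents form one group (\emph{collaborative} phase). Otherwise each agent is its own group (\emph{personalized} phase).
\FOR{each group $G$, with active set $K$,}
\STATE Every member plays the list $\vx_1,\dots,\vx_N$ for $K$ and $q=4\beta_\ell^2/(|G|\varepsilon_\ell^2)$.
\STATE $\hat\vth\leftarrow\mV^\dagger\sum_j\bar y_j\vx_j$, where $\bar y_j$ is the average reward of the group on the $j$-th pull.
\STATE $K\leftarrow\{\vx\in K:\max_{\vx'\in K}\ip{\vx'-\vx}{\hat\vth}\le2\varepsilon_\ell\}$.
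\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In personalized phases the agents do not wait for one another, and each agent stops after $n$ rounds. To specify the tunings, put
\[
b=\sqrt{2d+4\log(3mn/\delta)},\qquad H=\max\{1,\sigma b\}.
\]
\begin{itemize}
\item \textbf{Original tuning.} The set $\mathcal A$ is an $(mn)^{-1/2}$-net of $\B$ with $k\le(1+2\sqrt{mn})^d$ points, $\varepsilon_1=1/2$, and the design is the rounded one above. Up to absolute constants, $\beta_0^2$ is $\log(4k/\delta)$ and $\beta_\ell^2$ is $\log(2k\ell(\ell+1)/\delta)$, with an extra factor $m$ inside the logarithm in personalized phases. The constants differ between Sections~6 and~7 of~\cite{HZYD}, and we take them sufficiently large. Comparing volumes gives $k\ge(mn)^{d/2}$, so for $mn\ge2$ we have $b\le\beta_\ell=\tilde O(\sqrt d)$ for all $0\le\ell\le n$.
\item \textbf{Rescaled tuning.} Here $\mathcal A=\B$, $\varepsilon_1=H/2$, every $\beta_\ell$ equals $b$, and the design has overhead $d$.
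\end{itemize}

\begin{theorem}[Regret of each agent]\label{thm:upper}
Let $\vmu\in\B$, let the design rule have overhead $s$, and let $b\le\beta_\ell\le\beta$ for $0\le\ell\le n$. With probability at least $1-\delta$, the pseudo-regret of every agent in Algorithm~\ref{alg:cppe}, measured against its best action in $\mathcal A$, is at most
\[
\frac{64\beta}{\sqrt d}\cdot\frac{\Phi}{m}+16s\varepsilon_1+4H\Bigl(s+\frac{4d\beta^2}{\varepsilon_1^2}\Bigr)\mathbf 1\{\varepsilon_1<H/2\}.
\]
\end{theorem}

\section{Regret Analysis for CP-PE}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Accuracy of the estimates.} An agent enters at most $n$ phases. For the analysis, let every agent continue past the horizon until it has completed $n$ phases. Consider a group $G$ in phase $\ell$. Let $\vth_G$ be its average parameter and $\bar\epsilon_j$ its average noise on the $j$-th pull. Every $\vx\in K$ lies in the range of $\mV$, so
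\begin{equation}\label{eq:error}
\ip{\vx}{\hat\vth-\vth_G}=|G|^{-1/2}\ip{(\mV^\dagger)^{1/2}\vx}{\vz},\qquad\text{where }\ \vz=|G|^{1/2}(\mV^\dagger)^{1/2}\sum_j\bar\epsilon_j\vx_j .
\end{equation}
Given the earlier phases, $\vz$ is a centered Gaussian vector with covariance at most $\mI$. The same is true, unconditionally, of $(\vth_i-\vmu)/\sigma$ and $(\vth_i-\vth_{[m]})/\sigma$, which we read as $\bm0$ if $\sigma=0$. Any such vector satisfies $\E e^{\norm{\vz}^2/4}\le2^{d/2}$, so its norm exceeds $b$ with probability at most $\delta/(3mn)$. There are at most $mn+2m\le3mn$ of these vectors. Thus, with probability at least $1-\delta$, all of them have norm at most $b$. We work on this event.

Then $\norm{\vth_i}\le2H$, and~\eqref{eq:error} is at most $b/\sqrt{|G|q}\le\varepsilon_\ell/2$ in absolute value. For $i\in G$, the distance $\norm{\vth_G-\vth_i}$ is zero in a personalized phase and at most $\sigma b\le\varepsilon_\ell/2$ in a collaborative one. Hence
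\[
|\ip{\vx}{\hat\vth-\vth_i}|\le\varepsilon_\ell\qquad\text{for all }\vx\in K\text{ and }i\in G .
\]
By induction, the best action of agent $i$ is never discarded. Comparing with that action, every survivor of phase $\ell$ loses at most $4\varepsilon_\ell=8\varepsilon_{\ell+1}$ per round.

\paragraph{Summing over phases.} Each round of phase $1$ loses at most $2\norm{\vth_i}\le4H$. If $\varepsilon_1\ge H/2$, this is at most $8\varepsilon_1$. If not, the last term in the theorem pays for that phase. So we may charge phase $\ell$ at most
\[
8\varepsilon_\ell\min\Bigl\{n,\ s+\frac{4d\beta^2}{|G|\varepsilon_\ell^2}\Bigr\}
\ \le\ 8s\varepsilon_\ell+8\min\Bigl\{n\varepsilon_\ell,\ \frac{4d\beta^2}{|G|\varepsilon_\ell}\Bigr\}.
\]
The first terms sum to at most $16s\varepsilon_1$. For the second terms, note that $\sum_\ell\min\{n\varepsilon_\ell,a/\varepsilon_\ell\}\le4\sqrt{an}$ for every $a>0$, since splitting at $\varepsilon_\ell=\sqrt{a/n}$ leaves two geometric series. Thus the collaborative phases contribute at most $64\beta\sqrt{dn/m}$, and the personalized phases at most $64\beta\sqrt{dn}$. Personalized phases have $\varepsilon_\ell<2\sigma\beta$, so they also contribute at most $32\beta\sigma n$. The second terms therefore sum to at most
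\[
64\beta\Bigl(\sqrt{dn/m}+\min\{\sigma n,\sqrt{dn}\}\Bigr)=\frac{64\beta}{\sqrt d}\cdot\frac\Phi m .
\]
This proves Theorem~\ref{thm:upper}.\qed

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}

For the original tuning, $\beta=\tilde O(\sqrt d)$, $s\le d^2$ and $\varepsilon_1=1/2$. Summing Theorem~\ref{thm:upper} over the agents gives $\tilde O(\Phi+md^2H)$, where $H=\tilde O(1+\sigma\sqrt d)$. Restricting to the net costs at most $2H(mn)^{-1/2}$ per pull, and so at most $2b\sqrt{mn}=\tilde O(\Phi)$ in total.

For the rescaled tuning, the sum over the agents is at most $64b\Phi/\sqrt d+8md(1+\sigma b)$. Since $n\ge d$ and $\sigma\le1$, we have $m\sigma d^{3/2}\le\Phi$. Therefore
\[
\hat R_{m,n}(\vmu)\le72\sqrt{2+\frac4d\log\frac{3mn}\delta}\ \Phi+8md .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\medskip
The same rates hold in expectation. With $\delta=(2mn)^{-2}$, Cauchy--Schwarz bounds the contribution of the failure event by $2mn(\delta\,\E\norm{\vth_1}^2)^{1/2}\le\sqrt{1+d}$.

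\subsection{The additional term in the upper bound}\label{sec:extra}

We first show that the original tuning does incur the term $m\sigma d^{5/2}$. Let $\vmu=\bm0$, $\sigma\sqrt d\ge1$, $n\ge d^2$ and $d\to\infty$. Then $\log k\ge d\log d$. Whatever the absolute constants, the first phase is eventually personalized and lasts at least $d^2$ rounds. The first $d^2$ actions are thus fixed in advance. If $\bar\vx$ is their average, agent $i$ loses $d^2(\norm{\vth_i}-\ip{\bar\vx}{\vth_i})$ on them. Summed over the agents, this is $(1+o(1))\,m\sigma d^{5/2}$ in probability. For $m=\sigma=1$ and $n=d^2$, the regret is therefore of order $d^{5/2}$, whereas the third column of the table asks for $\tilde O(d^2)$.

It remains to supply the design used in the rescaled tuning. This is a known exchange argument for exact $D$-optimal designs (see~\cite{Madan,MO}). As in Theorem~\ref{thm:main}, computational cost is not considered.

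\begin{lemma}\label{lem:design}
There is a design rule with overhead $d$.
\end{lemma}

\begin{proof}
Work in the span of $K$, of dimension $d'\le d$; the case $d'=0$ is trivial. Let $N=d-1+\lceil dq\rceil$, and choose $\vx_1,\dots,\vx_N\in K$ to maximize $\det\mV$. The maximum is positive because $N\ge d'$. For $\vx_0\in K$, put $\mW=\mV+\vx_0\vx_0^\top$. By maximality,
\[
(N+1)\det\mV\ge\sum_{j=0}^N\det(\mW-\vx_j\vx_j^\top)=\sum_{j=0}^N(1-\vx_j^\top\mW^{-1}\vx_j)\det\mW=(N+1-d')\det\mW .
\]
Since $\det\mW=(1+\vx_0^\top\mV^{-1}\vx_0)\det\mV$, we get $\vx_0^\top\mV^{-1}\vx_0\le d'/(N+1-d')\le1/q$.
\end{proof}

\section{Conclusion}

The three regimes found in~\cite{HZYD} reflect two costs, that of learning the population mean and that of learning the individual parameters. The identity~\eqref{eq:identity} bounds both from below, and the two stages of CP-PE match them up to logarithms. The identity relies on the rotational symmetry of the ball and of the population. We do not know an equally short argument for a general population covariance.

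\end{document}
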